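# How Small Can a Summary of a Route Segment Be under General Time Window Constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local search for vehicle routing evaluates a move by joining stored summaries of route segments. We study the worst-case size of such summaries when the time penalties are piecewise linear, possibly non-convex, and an additive error is allowed. We first show that a segment whose penalties have total variation $V$ can be replaced, in every route and with error at most $\varepsilon V$, by $O(\varepsilon^{-1}\log(1/\varepsilon))$ artificial customers with at most two time windows each. This number of linear pieces is optimal up to a constant factor. We then consider $n$ customers on a horizon of length $H$ whose penalties are continuous and have $O(1)$ pieces with slopes in $[-1,1]$. For error $\varepsilon nH$, $O(\varepsilon^{-1/2})$ pieces suffice for a prefix or a suffix of a route, and for any segment with convex penalties. Our main result is that an inner segment with $n\ge1/\varepsilon$ customers can require $\Omega(\varepsilon^{-1}/\log^4(1/\varepsilon))$ bits in any representation, even if every penalty is a capped earliness or a capped tardiness. This bound is tight up to polylogarithmic factors.

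**Keywords:** dynamic programming, general time window constraints, local search, lower bounds, route segments, vehicle routing problem.

## Introduction

In the *vehicle routing problem with general time windows*, each customer has a piecewise linear penalty on the start time of its service. Ibaraki et al. (2005) introduced this model and gave a dynamic programming (DP) algorithm that schedules a route of $n$ customers and $\delta$ linear pieces in $O(n\delta)$ time. Their local search stores a *forward* penalty function for each prefix of a route and a *backward* penalty function for each suffix. It evaluates a move in $O(\delta)$ time by joining two such functions.

Their method has two limitations. First, they shorten the stored functions by cutting off large values, but this does not improve the worst case. Second, nothing is stored for the *inner* segments that a move transfers. Moves must therefore be scanned in a special order, and for this reason they do not use their neighbor-lists in the intra-route neighborhood. We ask how short the stored information can be if it is to describe inner segments as well.

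For one hard window per customer, a segment has an exact summary of constant size (Savelsbergh 1992). Ibaraki et al. (2008) obtained faster evaluation for convex penalties. Blauth et al. (2022) store and approximate arrival time functions of segments under time-dependent travel times. Vidal et al. (2015) survey evaluation by concatenation. These summaries are numbers or functions of one variable, whereas an inner segment with general penalties defines a function of two variables. We know of no earlier bounds on the size of its approximate summaries.

The following table gives our bounds on the number of linear pieces. Here $L=\log_2(1/\varepsilon)$, and $V$ is the total variation of the penalties. *Regular* penalties are continuous, have $O(1)$ pieces with slopes in $[-1,1]$, and vary only on $[0,H]$.

| penalties | error | prefix or suffix | inner segment |
|---|---|---|---|
| regular, convex on $[0,H]$ | $\varepsilon nH$ | $O(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1/2})$ |
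| regular | $\varepsilon nH$ | $O(\varepsilon^{-1/2})$ | $\Omega(\varepsilon^{-1}/L^5)$ and $O(\varepsilon^{-1}L)$ |
| general | $\varepsilon V$ | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1}L)$ |

The main result is the lower bound in the second row, which follows from a lower bound of $\Omega(\varepsilon^{-1}/L^4)$ bits. For example, take $\varepsilon=1/n$, so that the error may be as large as the whole range of one penalty. Then $O(\sqrt n)$ pieces describe a prefix, while an inner segment can need $\Omega(n/\log^4n)$ bits. The lower bounds use no complexity assumption and allow unlimited computation time.

Several of our tools come from elsewhere. Monge matrices are known to be dominance sums (Burkard, Klinz and Rudolf 1996), and Tiskin (2015) uses this in sequence comparison. The closest size bound is due to Wei and Yi (2018), who determined the number of bits needed for approximate range counting in the plane. The bit bound in Section 3 is their lower bound carried over to routes; we prove it with a Riesz product in the manner of Halász (1981). For the upper bound, the general discrepancy theorem of Aistleitner, Bilyk and Nikolov (2018) would lose a factor $\sqrt L$. We avoid this loss by rounding along the rank-space halving used in range counting structures (Chazelle 1988, Wei and Yi 2018).

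Range counting does not give the main result, because encoding a point takes a jump or a steep slope. Instead, we show that customers with gentle slopes can magnify a time interval. They implement the envelope of Moreau (1965), which we alternate with a patchwork construction familiar from the theory of copulas (Durante, Saminger-Platz and Sarkoci 2009).

## 1 Problem

In this section, we define segments and their summaries.

### 1.1 Segments

A *segment* $\sigma$ is a sequence of $n$ customers. Each has a nonnegative, piecewise linear, lower semicontinuous penalty $p_i$. We assume that $p_i$ is constant on each side of some bounded interval. This holds after large values are cut off as in Ibaraki et al. (2005).

Subtract from the start time of each customer the service and travel times that precede it in $\sigma$, and shift its penalty accordingly. The constraints on the start times become $x_1\le\dots\le x_n$. We use these shifted times throughout. The duration, distance, load and end locations of $\sigma$ are stored separately. The *transfer function* of $\sigma$ is
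$$T_\sigma(s,t)=\min\Big\{\sum_{i=1}^n p_i(x_i)\ \Big|\ s\le x_1\le\dots\le x_n\le t\Big\},\qquad s\le t.$$
The forward function is $T_\sigma(0,\cdot)$, and the backward function is obtained by fixing a large $t$. For a concatenation, on a common time scale,
$$T_{\sigma\sigma'}(s,t)=\min_{s\le x\le t}\{T_\sigma(s,x)+T_{\sigma'}(x,t)\}.\tag{1}$$

Let $V^+[a,b]$ and $V^-[a,b]$ be the upward and downward variations on $[a,b]$, summed over all customers. Let $V$ be the sum of both over the whole line.

**Lemma 1.1** Let $s\le s'\le t'\le t$ and $T=T_\sigma$.

(a) $0\le T(s',t')-T(s,t)\le V^+[s,s']+V^-[t',t]$.

(b) $T(s,t')+T(s',t)\le T(s,t)+T(s',t')$.

(c) $T(s-\gamma,t+\gamma)\to T(s,t)$ as $\gamma\downarrow0$.

(d) Customers with nonincreasing penalties followed by customers with nondecreasing penalties have the same transfer function as one customer with the sum of their penalties.

Proof: For (a), clip an optimal schedule for $[s,t]$ to $[s',t']$. For (b), take the componentwise minimum and maximum of optimal schedules for $[s,t]$ and $[s',t']$. Part (c) follows from (a), compactness and lower semicontinuity. For (d), moving all services to one time between the two groups does not increase the penalty. □

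A *blackout customer* has a constant penalty $w\ge0$ on one open interval, possibly unbounded, and penalty 0 elsewhere. It thus has at most two time windows. A *ramp customer* has penalty
$$\min\{\max\{x-a,0\},\lambda\}\quad\text{or}\quad\min\{\max\{a-x,0\},\lambda\},\qquad\lambda\ge0,$$
that is, a capped tardiness or a capped earliness.

Fix a constant $c_0\ge3$. A segment is *regular* on $[0,H]$ if each penalty is continuous, has at most $c_0$ pieces with slopes in $[-1,1]$, and is constant on each side of $[0,H]$. In this case $V\le nH$.

### 1.2 Summaries

A *substitute* for $\sigma$ with error $\Delta$ is a segment $\sigma'$ with $|T_\sigma-T_{\sigma'}|\le\Delta$ everywhere. Its size is its total number of linear pieces, whose coefficients may be arbitrary reals. An *encoding* with error $\Delta$ assigns to each segment of a class a bit string from which $T_\sigma$ can be recovered within $\Delta$.

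By (1), using a substitute changes the optimal penalty of any route by at most $\Delta$, and the errors of several substitutes add. Conversely, one customer before $\sigma$ and one after it, with large penalties before $s$ and after $t$ respectively, make the optimal penalty equal to $T_\sigma(s,t)$. Hence a summary that serves all routes must approximate the transfer function.

Remark: A purely relative error allows no compression. Take $n$ blackout customers with intervals $(i,i+1)$ and weights $w_i\in\{0,1\}$. Then $T(i+\frac12,i+\frac12)=w_i$, so any finite approximation factor needs $\Omega(n)$ bits.

## 2 Short substitutes

In this section, we prove the upper bounds.

### 2.1 Two lemmas

**Lemma 2.1** Let blackout customers with intervals $(a_i,b_i)$ and weights $w_i$ be visited in nonincreasing order of $a_i$. Then $T(s,t)=\sum\{w_i\mid a_i<s,\ t<b_i\}$.

Proof: The customers in the sum cannot avoid their penalties. Serving those with $a_i\ge s$ at time $s$ and the rest at time $t$ incurs no other penalty. □

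**Lemma 2.2** Let $N=2^k$, and let $\nu$ be a measure on $(0,N]^2$ whose two marginals are Lebesgue measure. Put $C(\alpha,\beta)=\nu((0,\alpha]\times(0,\beta])$. There is a permutation $\pi$ of $\{1,\dots,N\}$ such that $\tilde C(\alpha,\beta)=|\{i\le\alpha\mid\pi(i)\le\beta\}|$ satisfies $|\tilde C-C|\le k/2$ at all integer points of $[0,N]^2$. Consequently $|\tilde C-C|\le k/2+2$ on $[0,N]^2$.

Proof: We use induction on $k$; the case $k=0$ is trivial. Let $\lambda_1(\beta)=C(N/2,\beta)$ and $\lambda_2(\beta)=\beta-\lambda_1(\beta)$. Both functions are nondecreasing and 1-Lipschitz. Map the left half of $\nu$ by $(x,y)\mapsto(x,\lambda_1(y))$ and the right half by $(x,y)\mapsto(x-N/2,\lambda_2(y))$. The images have Lebesgue marginals on $(0,N/2]$. Their distribution functions $C_1,C_2$ satisfy
$$C(\alpha,\beta)=\begin{cases}C_1(\alpha,\lambda_1(\beta)),&\alpha\le N/2,\\ \beta-\lambda_2(\beta)+C_2(\alpha-N/2,\lambda_2(\beta)),&\alpha>N/2.\end{cases}\tag{2}$$
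Let $\pi_1,\pi_2$ be the permutations given by induction.

For integer $\beta$, put $\tilde\lambda_1(\beta)=\lfloor\lambda_1(\beta)+\frac12\rfloor$ and $\tilde\lambda_2(\beta)=\beta-\tilde\lambda_1(\beta)$. From $\beta-1$ to $\beta$, one of them increases by 1 and the other is unchanged. Give the value $\beta$ to the half whose count increases. Arrange the values of the two halves in the relative orders $\pi_1$ and $\pi_2$. This defines $\pi$, and (2) holds with tildes on all functions.

Replacing $\tilde C_1,\tilde C_2$ by $C_1,C_2$ changes the value by at most $(k-1)/2$. The maps $y\mapsto C_1(\alpha,y)$ and $y\mapsto C_2(\alpha-N/2,y)-y$ are 1-Lipschitz. Hence replacing $\tilde\lambda_1,\tilde\lambda_2$ by $\lambda_1,\lambda_2$ changes it by at most a further $1/2$. □

### 2.2 General penalties

**Theorem 2.3** Let $N=2^k$. Every segment has a substitute with error $(k/2+4)V/N$ that consists of at most $N$ blackout customers of equal weight and one customer with a constant penalty. In particular, $O(\varepsilon^{-1}L)$ pieces suffice for error $\varepsilon V$, where $0<\varepsilon\le1/2$.

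Proof: Cut the line at the $N$-quantiles of the cumulative variation. This leaves $K\le N$ nonempty open intervals, called cells, each with variation at most $V/N$. Choose points $x_1<\dots<x_K$, one in each cell, and put $A_{ij}=T(x_i,x_j)$ for $i\le j$. Suppose that $s\le t$ lie in cells $i$ and $j$. By Lemma 1.1(a), both $T(s,t)$ and $A_{ij}$ exceed $T(\min\{s,x_i\},\max\{t,x_j\})$ by between 0 and $2V/N$. Hence
$$|T(s,t)-A_{ij}|\le2V/N.\tag{3}$$

Let entries with index 0 or $K+1$ be zero. For $a\le b$, define
$$\mu_{ab}=A_{ab}-A_{a-1,b}-A_{a,b+1}+A_{a-1,b+1}.$$
These numbers are nonnegative by Lemma 1.1(a) and (b), and $A_{ij}=\sum_{a\le i,\,b\ge j}\mu_{ab}$. The term $\mu_{1K}$ occurs in every sum. We assign it to the constant customer and remove it from $\mu$. The remaining mass is
$$W=(A_{11}-A_{1K})+\sum_{a=2}^K(A_{aa}-A_{a-1,a})\le V^-[x_1,x_K]+V^+[x_1,x_K]\le V.$$

We may assume $W>0$, and we scale $\mu$ to mass $N$. Partition $(0,N]$ into half-open intervals $I_1,\dots,I_K$ whose lengths are the row sums of $\mu$. Partition it also into $I'_K,\dots,I'_1$, in this order, according to the column sums. Spread $\mu_{ab}$ uniformly on $I_a\times I'_b$ and apply Lemma 2.2.

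For each point $(i,\pi(i))\in I_a\times I'_b$ with $a\le b$, create a blackout customer of weight $W/N$ whose interval spans cells $a,\dots,b$. Points with $a>b$ are never counted when $i\le j$, and are dropped. Order the customers as in Lemma 2.1. For $s,t$ in cells $i,j$, the new transfer function is within $(k/2+2)W/N$ of $A_{ij}$. With (3), this proves the bound unless $s$ or $t$ is a cut point. Lemma 1.1(c), applied to both segments, covers that case. □

The matrix $A$ is obtained by at most $N$ runs of the DP, and the other steps take polynomial time.

To use the theorem in local search, store substitutes for the dyadic blocks of each route and for their reversals. Suppose that routes have at most $n$ customers. A new route made of $r$ segments then consists of $O(r\log n)$ blocks. Running the DP on their substitutes evaluates it within $\varepsilon$ times its total variation in $O((r\varepsilon^{-1}L\log n)^2)$ time. This time depends neither on $\delta$ nor on the order in which moves are scanned.

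### 2.3 Prefixes, suffixes and convex penalties

A forward or backward function is monotone and has range at most $V$. Rounding its values therefore gives error $\varepsilon V$ with $O(1/\varepsilon)$ pieces. Regular segments allow much more compression.

**Proposition 2.4** For a regular segment, the forward and backward functions can be approximated within $\varepsilon nH$ with $O(\varepsilon^{-1/2})$ pieces. If the penalties are also convex on $[0,H]$, the segment has a substitute with this error and size.

Proof: The forward function is obtained by alternately adding a penalty and taking a running minimum. At an upward slope jump of the running minimum of a continuous function $g$, the left slope is that of $g$ and the right slope is at most that of $g$. So taking a running minimum does not increase the sum of upward slope jumps, and the final sum is $O(n)$. All slopes lie in $[-n,0]$, so the total variation of the slope is $O(n)$.

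Cut $[0,H]$ into $O(N)$ intervals, each of length at most $H/N$ and with slope variation $O(n/N)$ in its interior. Linear interpolation then has error $O(nH/N^2)$. The backward function is symmetric.

For convex penalties we use the threshold property (Hochbaum and Queyranne 2003). A schedule in $[s,t]\subseteq[0,H]$ has penalty
$$\sum_ip_i(s)+\int_s^t\sum_{i:\,x_i>x}p_i'(x)\,dx.$$
By convexity, the shortest suffix of customers that minimizes the integrand shrinks as $x$ grows. Thus one schedule minimizes the integrand almost everywhere, and
$$T(s,t)=[T(s,H)-T(0,H)]+T(0,t).$$
Two customers whose penalties interpolate these two terms form the substitute. □

## 3 A lower bound for discontinuous penalties

In this section, we show that Theorem 2.3 is optimal. From now on, $\varepsilon$ is sufficiently small.

### 3.1 From separated families to lower bounds

**Lemma 3.1** Let $\mathcal F$ be a family of segments whose transfer functions are at most $\Delta/\varepsilon$. Let $X$ be a set of at most $\varepsilon^{-2}$ times. Suppose that the transfer functions of any two members differ by at least $4\Delta$ at some $s\le t$ in $X$. Then every encoding with error $\Delta$ uses at least $\log_2|\mathcal F|-1$ bits for some member. Moreover, for some member every substitute with error $\Delta$ has $\Omega(\min\{\varepsilon^{-2},L^{-1}\log|\mathcal F|\})$ pieces.

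Proof: Distinct members need distinct strings, which gives the first claim.

Suppose that every member has a substitute with at most $N\le\varepsilon^{-2}$ pieces, and hence at most $N$ customers. Put $\gamma=\Delta/N$ and $U=\gamma\lceil2N/\varepsilon\rceil$. In each substitute, round all penalties down to multiples of $\gamma$ and cap them at $U$. The transfer function of the substitute is at most $U$, so this lowers it by at most $\Delta$ (we take infima for the rounded penalties). The rounded functions of different members therefore still differ on $X$.

On $X$, a rounded function is determined by the following data:

1. the number of pieces of each customer and the sign of each slope;
2. the rounded values on constant pieces and at breakpoints;
3. the relative order, with ties, of the points of $X$, the breakpoints, and the times at which the line of each nonconstant piece takes the values $0,\gamma,\dots,U$.

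Items 1 and 2 have $\varepsilon^{-O(N)}$ possibilities. For item 3, write the time on each such line as an affine function of the value. The $\varepsilon^{-O(1)}$ listed times are then affine functions of at most $3N$ real parameters. Since $m$ affine functions of $d$ variables have at most $(2m+1)^d$ sign patterns, item 3 also has $\varepsilon^{-O(N)}$ possibilities. Hence $\log|\mathcal F|=O(NL)$. □

### 3.2 Blackout customers

**Theorem 3.2** For segments of blackout customers of weight 1 and error $\varepsilon V$, encodings need $\Omega(\varepsilon^{-1}L^2)$ bits and substitutes need $\Omega(\varepsilon^{-1}L)$ pieces in the worst case.

Proof: For $x\in[0,1)$, let $r_a(x)$ be $1$ or $-1$ according as the $a$th binary digit of $x$ is 0 or 1. Put $w_a=r_{a+1}r_{a+2}$ and $W_a(x)=\int_0^xw_a$. Then $0\le r_{a+1}W_a\le2^{-a-2}$. Also, $|W_a(x)|\ge2^{-a-3}$ if digits $a+2$ and $a+3$ of $x$ differ.

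Let $m=8\ell$, $a_j=8j$ and $b_j=m-8j$ for $j=1,\dots,\ell$. Let $\chi_j(x,y)\in\{-1,1\}$ be constant on each dyadic rectangle of size $2^{-a_j}\times2^{-b_j}$. There are $\ell2^m$ signs in total. Define the density
$$\varrho_\chi=\prod_{j=1}^\ell\big(1+\chi_jw_{a_j}(x)w_{b_j}(y)\big),$$
and let $C_\chi(x,y)$ be its integral over $[0,x]\times[0,y]$.

Expand the product. A term with smallest index $j$ and largest index $j+d$ equals $\pm w_{a_{j+d}}(x)w_{b_j}(y)$ on each dyadic rectangle of size $2^{-a_{j+d}}\times2^{-b_j}$. Only the rectangle containing $(x,y)$ contributes to its integral, which is therefore at most $2^{-m-4-8d}$ in absolute value. For $d\ge1$ there are $2^{d-1}$ such terms for each $j$. Thus $\varrho_\chi$ has mass 1, and
$$\Big|C_\chi(x,y)-xy-\sum_j\chi_jW_{a_j}(x)W_{b_j}(y)\Big|\le\ell2^{-m-11}.\tag{4}$$

By the Gilbert–Varshamov bound, there are $2^{\Omega(\ell2^m)}$ sign vectors of which any two, $\chi$ and $\chi'$, differ in at least a quarter of the positions. Draw $(x,y)$ with density $\prod_j(1+\chi_jr_{a_j+1}(x)r_{b_j+1}(y))$. Every term $(\chi_j-\chi'_j)W_{a_j}(x)W_{b_j}(y)$ is then nonnegative. It is at least $2^{-m-5}$ on the event that $\chi_j\ne\chi'_j$, digits $a_j+2,a_j+3$ of $x$ differ, and digits $b_j+2,b_j+3$ of $y$ differ.

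This event has the same probability as under the uniform distribution. Indeed, average over digit $a_i+1$ of $x$ for $i=\ell,\dots,j+1$, then over digit $b_i+1$ of $y$ for $i=1,\dots,j$. Each step removes one factor of the density and does not affect the event. The sum of the terms therefore has expectation at least $(\ell/16)2^{-m-5}$. By (4),
$$\max|C_\chi-C_{\chi'}|\ge\ell2^{-m-10}.$$

On each grid square of side $2^{-m-2}$, the density $\varrho_\chi$ is constant, with value 0 or $2^\ell$. So $C_\chi$ is bilinear on each square, and the maximum is attained at a grid point. For each of the $n=2^{2m+4-\ell}$ squares of positive density, with center $(x,y)$, create a customer with blackout interval $(x,2-y)$. Lemma 2.1 gives $T(s,t)=nC_\chi(s,2-t)$ at grid points $s\in[0,1]$, $t\in[1,2]$. Here $V=2n$.

Choose the largest $\ell$ with $\ell2^{-m-13}\ge\varepsilon$. Then $\ell2^m=\Theta(\varepsilon^{-1}L^2)$, and Lemma 3.1 applies with $\Delta=\varepsilon V$. □

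## 4 A lower bound for continuous penalties

In this section, we prove that Proposition 2.4 does not extend to inner segments with non-convex penalties.

**Theorem 4.1** Let $\varepsilon$ be sufficiently small, $n\ge1/\varepsilon$ and $H>0$. Consider segments of $n$ ramp customers that are regular on $[0,H]$. For error $\varepsilon nH$, encodings need $\Omega(\varepsilon^{-1}/L^4)$ bits and substitutes need $\Omega(\varepsilon^{-1}/L^5)$ pieces in the worst case.

Since $V\le nH$, Theorem 2.3 matches the second bound up to a polylogarithmic factor. It does the same for the first. By Lemma 1.1(a), queries can be rounded to a grid of $O(1/\varepsilon)$ points, and each customer of the substitute then needs $O(L)$ bits.

We will store one bit in each cell of a $2^k\times2^k$ grid of pairs $(s,t)$. Doing this directly would take penalties that rise within one cell, and hence $\Theta(2^k)$ ramps per bit. We instead magnify time by a factor of 2 at each of $k$ levels. Section 4.1 defines the functions, Section 4.2 builds the segments, and Section 4.3 shows that at least half of the bits can be read.

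### 4.1 Two operations on functions

Let $S=[0,1]^2$, $M(y)=\min\{y_1,y_2\}$ and $\Pi(y)=y_1y_2$. Note that $M=\Pi$ on the boundary $\partial S$. Let $\langle x\rangle$ denote $x$ clipped to $[0,1]$. We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm.

Let $\mathcal C$ be the set of functions on $S$ that equal $M$ on $\partial S$ and are nondecreasing and 1-Lipschitz in each variable. Every $F\in\mathcal C$ satisfies $0\le F\le M$.

**Patchwork.** The $q\times q$ *patchwork* of functions $\Phi_{ab}\in\mathcal C$, $0\le a,b<q$, is
$$F(y)=q^{-2}\sum_{a,b}\Phi_{ab}(\langle qy_1-a\rangle,\langle qy_2-b\rangle).$$
It belongs to $\mathcal C$. Since $\sum_a\langle qx-a\rangle=qx$, we have
$$(F-\Pi)(y)=q^{-2}(\Phi_{ab}-\Pi)(qy-(a,b))\quad\text{whenever }qy-(a,b)\in S.\tag{5}$$

**Smoothing.** For a continuous function $F$ on $S$, $\theta>0$ and $w\in\mathbb R^2$, let
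$$E_\theta F(w)=\min_{z\in S}\Big\{F(z)+\frac{|w-z|^2}{2\theta}\Big\}.$$
Fix $k$, and put $\rho=1/(16k)$ and $\eta=\rho^2/16$. The *smoothing* of $F\in\mathcal C$ is the function $\Phi=\min\{M,E_\eta F+2\eta\}$ on $S$.

If we extend $F$ to the plane by clipping, then $E_\eta F(y)=\min_{d\in\mathbb R^2}\{F(y-d)+|d|^2/(2\eta)\}$ for $y\in S$. So $E_\eta F$ is nondecreasing and 1-Lipschitz in each variable on $S$, and $F-\eta\le E_\eta F\le F$. Hence $\Phi\in\mathcal C$ and $F\le\Phi\le F+2\eta$.

Let $h(d)$ be $0$ for $d\le0$, $d^2/(2\eta)$ for $0\le d\le\eta$, and $d-\eta/2$ for $d\ge\eta$. Then
$$E_\eta F(y)=\min_{z\in S}\{h(y_1-z_1)+F(z)+h(y_2-z_2)\},\qquad y\in S.\tag{6}$$
Indeed, monotonicity and the Lipschitz property of $F$ let us restrict both minima to $y-z\in[0,\eta]^2$, where the two expressions agree.

**The family.** A function of level 0 stores one bit. It is the $4\times4$ patchwork of copies of $M$ for bit 0, and the $5\times5$ patchwork for bit 1. A function of level $j+1$ is the $2\times2$ patchwork of the smoothings of four functions of level $j$. A function of level $k$ thus stores $4^k$ bits, one at each leaf of a tree.

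We have $\|M-\Pi\|=1/4$. By (5) and induction, every function $F_j$ of level $j$ satisfies
$$\|F_j-\Pi\|\le4^{-j-3}+\eta.\tag{7}$$

### 4.2 Realization by segments

For now we allow negative times and negative penalties. Let $u,v:\mathbb R\to[0,1]$. A segment *realizes* $F\in\mathcal C$ with weight $\phi$, coordinates $(u,v)$, radius $r$ and error $\xi$ if the following hold for all $s\le-r$ and $t\ge r$, where $y=(u(s),v(t))$:

1. $T(s,s)=\phi y_1$ and $T(t,t)=\phi y_2$;
2. $|T(s,t)-\phi F(y)|\le\xi$, and $T(s,t)=\phi F(y)$ if $y\in\partial S$.

In particular, if $y\in\partial S$, it is optimal to serve everyone at $s$ when $y_1\le y_2$, and at $t$ when $y_2\le y_1$.

**Lemma 4.2** Suppose that $\sigma_{ab}$ realizes $\Phi_{ab}$ with weight $\phi$, coordinates $(\langle qu-a\rangle,\langle qv-b\rangle)$, radius $r$ and error $\xi$. Concatenate these segments by decreasing $a$, and by increasing $b$ for equal $a$. The result realizes the patchwork with weight $q^2\phi$, coordinates $(u,v)$, radius $r$ and the same error $\xi$.

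Proof: Condition 1 follows by summation. Clearly $T(s,t)\ge\sum T_{\sigma_{a'b'}}(s,t)$. Choose $(a,b)$ with $qy-(a,b)\in S$. Each segment before $\sigma_{ab}$ has first coordinate 0 or second coordinate 1, so it is served optimally at $s$. Each later segment has first coordinate 1 or second coordinate 0, so it is served optimally at $t$. Hence equality holds. Only the term of $\sigma_{ab}$ can have an error, and it has none if $y\in\partial S$. □

Level $j$ will use the coordinates
$$u_j(x)=\langle x+2j+1\rangle,\qquad v_j(x)=u_j(-x).$$
They vary on $[-2j-1,-2j]$ and $[2j,2j+1]$. The next lemma is the magnification step. It lets a segment that occupies these two unit intervals be operated from two intervals of half the length.

**Lemma 4.3** Suppose that $\sigma$ realizes $F$ with a positive integer weight $\phi$, coordinates $(u_j,v_j)$, radius $2j$ and error $\xi$. Suppose that $\xi'=\xi+\eta/(2\phi)\le\eta\phi$. Let $a,b\in\{0,1\}$, $u=\langle2u_{j+1}-a\rangle$ and $v=\langle2v_{j+1}-b\rangle$. By adding $O(\phi/\eta)$ ramp customers and a constant, none of which depends on $\sigma$, we can realize the smoothing of $F$ with weight $\phi$, coordinates $(u,v)$, radius $2j+2$ and error $\xi'$.

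Proof: *Step 1 (a segment for $h$).* Put $R=2\phi/\eta$ and $\zeta(x)=x+2j+1$. For each multiple $c$ of $1/R$ in $(-\eta/2,1)$, let $\ell_c(m)$ be the length of $[c,c+\eta/2]\cap[0,1]\cap(-\infty,m]$. Create a customer with penalty
$$p_c(x)=\ell_c\big(\min\{u(x),\,2c-\zeta(x)\}\big).$$
This function is a trapezoid. It rises from 0 with slope 2 within $[-2j-3,-2j-2]$, and it falls to 0 with slope $-1$ within $[-2j-1-\eta,-2j]$. We call these customers, in decreasing order of $c$, the *left lens*. Define
$$G(y,z)=\sum_c\ell_c(\min\{y,2c-z\}).$$

Since $u$ and $\zeta$ are nondecreasing, every schedule of the lens in $[s,x]$ costs at least $G(u(s),\zeta(x))$. If $s\le-2j-2\le x$, this value is attained by serving the customers with $2c-\zeta(x)\ge u(s)$ at $s$ and the others at $x$.

Let $y\in[0,1]$. The function $G(y,z)$ is nonincreasing in $z$ and vanishes for $z\ge1$. Almost every point of $[0,1]$ lies in exactly $R\eta/2=\phi$ of the intervals $[c,c+\eta/2]$. Hence
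$$G(y,z)=\phi y\qquad\text{for }z\le-\eta.\tag{8}$$

For $z\in[0,1]$, we have $G(y,z)=\sum_{c\in\mathbb Z/R}\psi(c)$, where
$$\psi(c)=\max\{0,\min\{y-c,\ c-z,\ \eta/2\}\}.$$
Direct integration gives $R\int\psi=\phi h(y-z)$. The slope of $\psi$ has total variation at most 4, so the trapezoidal rule with step $1/R$ has error at most $4/(8R^2)$. Therefore
$$|G(y,z)-\phi h(y-z)|\le\frac1{2R}=\frac\eta{4\phi}\qquad\text{for }z\in[0,1].\tag{9}$$

The *right lens* is the mirror image, built from $v$ with time and visiting order reversed.

*Step 2 (the envelope).* Let $\tau$ consist of the left lens, $\sigma$ and the right lens. Let $s\le-2j-2$, $t\ge2j+2$ and $y=(u(s),v(t))$. Consider a schedule of $\tau$ in $[s,t]$ in which $\sigma$ begins at $x$ and ends at $x'$. Put $z=(u_j(x),v_j(x'))$. The lenses cost at least $G(y_1,z_1)+G(y_2,z_2)$. The segment $\sigma$ costs at least
$$T_\sigma(\min\{x,-2j\},\max\{x',2j\})\ge\phi F(z)-\xi.$$
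Conversely, each $z\in S$ arises from some $x\in[-2j-1,-2j]$ and $x'\in[2j,2j+1]$. This gives a schedule of cost at most $G(y_1,z_1)+\phi F(z)+\xi+G(y_2,z_2)$. By (6) and (9),
$$|T_\tau(s,t)-\phi E_\eta F(y)|\le\xi'.\tag{10}$$

Put $e=2j+3/2$. If all of $\tau$ is served in $[s,-e]$, the left lens costs at least $\phi y_1$ by (8). The segment $\sigma$ then costs at least $\phi F(0,1)=0$, and the right lens costs 0. So the total is at least $\phi y_1$, with equality if everyone is served at $s$. Symmetrically, the optimum in $[e,t]$ is $\phi y_2$, attained at $t$.

*Step 3 (the boundary values).* Put a customer before $\tau$ whose penalty falls from $0$ to $-2\eta\phi$ on $[e,e+2\eta]$. Put a customer after $\tau$ whose penalty rises from $0$ to $2\eta\phi$ on $[-e-2\eta,-e]$. Both penalties are linear on these intervals and constant on each side.

In every schedule, their sum lies in $[0,2\eta\phi]$. It is 0 if everyone is served at $s$, or everyone at $t$. It is $2\eta\phi$ unless all services are before $-e$ or all are after $e$. Thus the new segment satisfies condition 1, and its transfer function is
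$$\min\{\phi y_1,\ \phi y_2,\ T_\tau(s,t)+2\eta\phi\}.$$
By (10), this is within $\xi'$ of $\phi$ times the smoothing. The third term is at least $\phi F(y)+\eta\phi-\xi'\ge\phi F(y)$. So on $\partial S$ the minimum is exactly $\phi M(y)$, and condition 2 holds.

Finally, apply Lemma 1.1(d). Up to constants, each of the $O(R)$ lens customers is equivalent to three ramp customers, and each of the last two customers to $\phi$ ramp customers. □

**Lemma 4.4** There is an integer $n_k=\Theta(k^34^k)$ with the following property. Every function of level $k$ is realized with weight $20\cdot4^k$, coordinates $(u_k,v_k)$, radius $2k$ and error $\eta$ by at most $n_k$ ramp customers and an additive constant. The constant does not depend on the bits, and all penalties vary only on $[-2k-1,2k+1]$.

Proof: At level 0, let $q\in\{4,5\}$. One customer with the trapezoidal penalty
$$(20/q^2)\min\{\langle qu_0(x)-a\rangle,\langle qv_0(x)-b\rangle\}$$
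realizes $M$ exactly, with radius 0 and the coordinates required by Lemma 4.2. Its slopes are the integers $\pm20/q$. By Lemma 1.1(d), it is equivalent to $40/q$ ramp customers and the constant $-20/q^2$. Lemma 4.2 thus realizes either function of level 0 with weight 20, at most 200 ramp customers and the constant $-20$.

Now alternate Lemmas 4.3 and 4.2. The weight at level $j$ is $\phi_j=20\cdot4^j$. The error is at most $\sum_j\eta/(2\phi_j)<\eta$, so the hypothesis of Lemma 4.3 always holds. There are $4^{k-j}$ smoothings at level $j$, and together they add $O(4^k/\eta)=O(k^24^k)$ customers. □

### 4.3 Reading the bits

Fix a leaf. Let $F_j$ be the function of level $j$ on the path from this leaf to the root. Let $\alpha_j\in\{0,1\}^2$ be the position of its smoothing in $F_{j+1}$. Define
$$\bar z_0=(\tfrac12,\tfrac12),\qquad\bar z_{j+1}=(\bar z_j+\alpha_j)/2.$$
Let $\rho_j\ge2^{-j-1}$ be the distance from $\bar z_j$ to $\partial S$. We call the leaf *good* if $\rho_j\ge\rho$ for all $j<k$.

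For a uniformly random leaf, each coordinate of $\bar z_j$ is uniform on $\{(i+\frac12)2^{-j}\mid0\le i<2^j\}$. It is less than $\rho$ with probability at most $2\rho$. So a leaf fails to be good with probability at most $8\rho k=1/2$.

**Lemma 4.5** There is an absolute constant $\kappa\in(0,1]$ such that any two functions of level $k$ whose bits differ at a good leaf are at distance at least $\kappa4^{-k}$.

Proof: Write $z^*=(z_2,z_1)$. For $0<\theta\le1/32$, put
$$Q_\theta(d)=d_1d_2+\frac{|d|^2}{2\theta}\ge\frac{|d|^2}{4\theta}.$$
For $z\in S$ and $w=z+\theta z^*$, expansion gives
$$F(y)+\frac{|y-w|^2}{2\theta}=\Pi(z)+\frac\theta2|z|^2+(F-\Pi)(y)+Q_\theta(y-z).\tag{11}$$
Comparing with $y=z$, every minimizer $y\in S$ satisfies $Q_\theta(y-z)\le2\|F-\Pi\|$. Hence
$$|y-z|\le\tfrac12\|F-\Pi\|^{1/2}.\tag{12}$$

Fix the good leaf, and put $\theta_j=1/32-j\eta\ge1/64$. Starting from $z_0=\bar z_0$, define $w_j$, $z'_j$ and $z_{j+1}$ by
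$$w_j=z_j+\theta_jz_j^*=z'_j+\theta_{j+1}(z'_j)^*,\qquad z_{j+1}=(z'_j+\alpha_j)/2.$$
These points do not depend on the bits. The vector $d=z'_j-z_j$ satisfies $d+\theta_{j+1}d^*=\eta z_j^*$, so $\|d\|\le2\eta$ when $z_j\in S$. By induction, all $z_j$ and $z'_j$ that we use lie in $S$, and for $j<k$,
$$\|z_j-\bar z_j\|\le2\eta,\qquad\|z'_j-\bar z_j\|\le4\eta\le\rho_j/4.\tag{13}$$

We claim that, for $j<k$,
$$E_{\theta_{j+1}}F_{j+1}(w_{j+1})=\tfrac14E_{\theta_j}F_j(w_j)+\text{const},\tag{14}$$
where const denotes a number independent of all bits.

Let $J=E_\eta F_j+2\eta$ on $S$, and let $\Phi=\min\{M,J\}$. By (7), the functions $F_j$, $J$ and $\Phi$ are all within
$$4^{-j-3}+3\eta\le\rho_j^2/4$$
of $\Pi$. Let $B=\{y\mid\|y-\bar z_j\|\le\rho_j/2\}$. By (12) and (13), all minimizers for $E_{\theta_j}F_j(w_j)$, $E_{\theta_{j+1}}J(w_j)$ and $E_{\theta_{j+1}}\Phi(w_j)$ lie in $B$. We prove (14) in three steps.

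First, on $B$ we have $(M-\Pi)(y)=\min\{y_1,y_2\}(1-\max\{y_1,y_2\})\ge\rho_j^2/4$. Hence $\Phi=J$ on $B$, and
$$E_{\theta_{j+1}}\Phi(w_j)=E_{\theta_{j+1}}J(w_j).\tag{15}$$

Second, since $\theta_j=\eta+\theta_{j+1}$,
$$\frac{|x-y|^2}{2\eta}+\frac{|y-w_j|^2}{2\theta_{j+1}}\ge\frac{|x-w_j|^2}{2\theta_j},$$
with equality at $y=x+(\eta/\theta_j)(w_j-x)$. Let $x\in B$ be a minimizer for $E_{\theta_j}F_j(w_j)$. Then $\|w_j-x\|\le\theta_j+\rho_j/4<1/4$. So this $y$ satisfies $\|y-x\|\le16\eta\le\rho_j/2$ and lies in $S$. It follows that
$$E_{\theta_{j+1}}J(w_j)=E_{\theta_j}F_j(w_j)+2\eta.\tag{16}$$

Third, all four smoothings in $F_{j+1}$ are within $4^{-j-3}+3\eta$ of $\Pi$. Thus (5) gives $\|F_{j+1}-\Pi\|\le\rho_j^2/16$. By (12), a minimizer $y$ for $E_{\theta_{j+1}}F_{j+1}(w_{j+1})$ is within $\rho_j/8$ of $z_{j+1}$. So $y'=2y-\alpha_j$ lies in $B$, and we may restrict the minimum to the quadrant where $y'\in S$. On this quadrant, (5) gives
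$$(F_{j+1}-\Pi)(y)+Q_{\theta_{j+1}}(y-z_{j+1})=\tfrac14\big[(\Phi-\Pi)(y')+Q_{\theta_{j+1}}(y'-z'_j)\big].$$
Together with (11), (15) and (16), this proves (14).

At level 0, (11) shows that $E_{\theta_0}F_0(w_0)$ is a constant plus
$$\min_{y\in S}\{(F_0-\Pi)(y)+Q_{1/32}(y-\bar z_0)\}.$$
For both bits, $F_0-\Pi$ is continuous and nonnegative. At $\bar z_0$ it equals 0 for bit 0 and $1/100$ for bit 1. The minimum is therefore 0 for bit 0, and an absolute constant $\kappa\in(0,1/100]$ for bit 1.

By (14), $E_{\theta_k}F_k(w_k)=\text{const}+\kappa4^{-k}\beta$, where $\beta$ is the bit at the leaf. The lemma follows because $|E_\theta F(w)-E_\theta F'(w)|\le\|F-F'\|$. □

### 4.4 Proof of Theorem 4.1

Scaling time and penalties by the same factor preserves ramp customers. It thus suffices to treat one value of $H$. Choose the largest $k$ with $\varepsilon n_k(4k+2)\le\kappa$, and put $H=4k+2$. Then $4^k=\Theta(\varepsilon^{-1}/L^4)$ and $n_k\le1/\varepsilon\le n$.

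Vary the bits at the good leaves and fix the others. Lemma 4.4, after a translation of time, gives at least $2^{4^k/2}$ segments of ramp customers on $[0,H]$. We drop the common additive constant. By Lemma 4.5, any two of the transfer functions differ somewhere by at least $20\kappa-2\eta$. This is at least $12\kappa$ when $\varepsilon$ is small.

Replace each customer by $\lfloor n/n_k\rfloor$ consecutive copies. By Lemma 1.1(d), this multiplies the transfer functions by that factor. Add customers of penalty 0 to reach exactly $n$ customers. The pairwise distances are now at least $6\kappa n/n_k\ge6\varepsilon nH$.

Let $X$ be a grid of step $\varepsilon H/2$ covering $[0,H]$. By Lemma 1.1(a), rounding $s$ down and $t$ up to $X$ lowers a transfer function by between 0 and $\varepsilon nH$. So the distances on $X$ are at least $5\varepsilon nH$. All values are at most $nH$. Lemma 3.1 with $\Delta=\varepsilon nH$ now gives both bounds. □

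## 5 Conclusion

We studied how far the information stored for general time windows can be compressed under additive error. For general penalties, the worst-case size of a substitute is $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$, and customers with two windows attain it. For regular penalties, forward and backward functions need only $O(\varepsilon^{-1/2})$ pieces. The same holds for inner segments with convex penalties, but non-convex inner segments need $\varepsilon^{-1}$ pieces, up to polylogarithmic factors, in the worst case.

The exact power of the logarithm for regular penalties remains open. Our lower bounds concern the size of summaries; they do not bound the time of an algorithm that reads only part of a large table.

## References

C. Aistleitner, D. Bilyk, and A. Nikolov, "Tusnády's Problem, the Transference Principle, and Non-Uniform QMC Sampling," in *Monte Carlo and Quasi-Monte Carlo Methods (MCQMC 2016)*, Springer, 2018.

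J. Blauth, S. Held, D. Müller, N. Schlomberg, V. Traub, T. Tröbst, and J. Vygen, "Vehicle Routing with Time-Dependent Travel Times: Theory, Practice, and Benchmarks," arXiv:2205.00889 (2022).

R. E. Burkard, B. Klinz, and R. Rudolf, "Perspectives of Monge Properties in Optimization," *Discrete Applied Mathematics* 70, 95–161 (1996).

B. Chazelle, "A Functional Approach to Data Structures and Its Use in Multidimensional Searching," *SIAM Journal on Computing* 17, 427–462 (1988).

F. Durante, S. Saminger-Platz, and P. Sarkoci, "Rectangular Patchwork for Bivariate Copulas and Tail Dependence," *Communications in Statistics: Theory and Methods* 38, 2515–2527 (2009).

G. Halász, "On Roth's Method in the Theory of Irregularities of Point Distributions," in *Recent Progress in Analytic Number Theory*, Vol. 2, 79–94, Academic Press, London, 1981.

D. S. Hochbaum and M. Queyranne, "Minimizing a Convex Cost Closure Set," *SIAM Journal on Discrete Mathematics* 16, 192–207 (2003).

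T. Ibaraki, S. Imahori, M. Kubo, T. Masuda, T. Uno, and M. Yagiura, "Effective Local Search Algorithms for Routing and Scheduling Problems with General Time-Window Constraints," *Transportation Science* 39, 206–232 (2005).

T. Ibaraki, S. Imahori, K. Nonobe, K. Sobue, T. Uno, and M. Yagiura, "An Iterated Local Search Algorithm for the Vehicle Routing Problem with Convex Time Penalty Functions," *Discrete Applied Mathematics* 156, 2050–2069 (2008).

J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France* 93, 273–299 (1965).

M. W. P. Savelsbergh, "The Vehicle Routing Problem with Time Windows: Minimizing Route Duration," *ORSA Journal on Computing* 4, 146–154 (1992).

A. Tiskin, "Fast Distance Multiplication of Unit-Monge Matrices," *Algorithmica* 71, 859–888 (2015).

T. Vidal, T. G. Crainic, M. Gendreau, and C. Prins, "Timing Problems and Algorithms: Time Decisions for Sequences of Activities," *Networks* 65, 102–128 (2015).

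Z. Wei and K. Yi, "Tight Space Bounds for Two-Dimensional Approximate Range Counting," *ACM Transactions on Algorithms* 14(2) (2018).
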